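\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Critical Block Is Universal:\\
The Limit Architecture of a Frozen Nonexpansive Network\\ and Its Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shu, Jia, Meng and Xu describe a foundation model by an infinite product of blocks, its limit architecture, and propose that emergent abilities belong to the critical case $\Lip(T)=1$. They leave open what such a limit can compute. We show that one frozen block can compute everything that nonexpansiveness allows. For all $d$ and $m$ we construct a finite ReLU network $T$ on $\R^{8(d+m)+10}$ that is nonexpansive layer by layer and whose iterates converge. Every $1$-Lipschitz map between the unit balls of $\R^d$ and $\R^m$ is a uniform limit of read-outs of $T^\infty$. The weights depend on neither the target nor the accuracy. Only a prompt, two coordinates of the initial state, is changed.

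We also determine the scaling exponent. For any nonexpansive block, prompts of norm at most $2^B$ leave a worst-case error of order at least $B^{-1/d}$. A second frozen block attains $(\log B/B)^{1/d}$ for $d\ge2$. Universality fails at every finite depth, whenever $\Lip(T)<1$, and for all real-analytic nonexpansive blocks. Finally, a two-parameter family of limit architectures can have the full metric entropy of the Lipschitz class, so existence of the limit does not imply an $N^{-1/2}$ law in the data size.
\end{abstract}

\section{Introduction}

Large models show abilities that small ones lack \cite{wei}, and their losses follow power laws \cite{kaplan} whose exponents one would like to predict \cite{simon}. Shu, Jia, Meng and Xu \cite{shu} approach both phenomena by fixing the width and letting the depth tend to infinity. In their basic setting a single block $T$ is applied repeatedly to an input embedding $f_0$, and the object of study is the \emph{limit architecture} $\lim_{L}T^Lf_0$. They locate emergence at the critical value $1$ of the Lip number $\Lip(T)$. Below that value the limit forgets $f_0$, while at that value different embeddings can reach different fixed points.

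This shows that a critical limit can be nonconstant. It does not show that the limit can do anything of interest, and \cite{shu} lists the form of the limit architecture as a direction for future work. There is reason for doubt. A nonexpansive block never amplifies a difference, and distance that it loses is never recovered. Digit extraction, the usual source of power in weight-tied networks, relies on amplification. Moreover, if a nonexpansive block is real-analytic, its limit is just an orthogonal projection (Proposition~\ref{prop:limits}).

We prove that for ReLU blocks the proposal of \cite{shu} holds in a very strong form. Our findings are the following.

\begin{itemize}
\item \textbf{A universal critical block.} There is one finite nonexpansive block, satisfying the self-mapping and quasi-asymptotic regularity conditions of \cite{shu}, whose limit architecture approximates every $1$-Lipschitz map to every accuracy (Theorem~\ref{thm:universal}). Input and output are fixed coordinates of the state, without rescaling. The target is selected by two constant coordinates of $f_0$, which we call the \emph{prompt}.

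\item \textbf{The ability exists only in the critical limit.} No finite power of a ReLU block is universal, however large the prompt (Theorem~\ref{thm:lower}). Neither is the limit of a block with $\Lip(T)<1$ (Proposition~\ref{prop:limits}).

\item \textbf{A scaling law with a sharp exponent.} With prompts of norm at most $2^B$, the best worst-case error that a frozen nonexpansive block can reach is $B^{-1/d+o(1)}$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).

\item \textbf{The statistical price.} Learning the two prompt coordinates from $N$ noisy samples is as hard as learning an arbitrary Lipschitz function (Corollary~\ref{cor:data}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:form} fixes the setting. Section~\ref{sec:tools} presents the parts from which the blocks are built. Universality is treated in Section~\ref{sec:univ} and scaling laws in Section~\ref{sec:scaling}. All proofs are in the appendices. They use the definitions of \cite{shu} but none of its theorems.

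\section{Related Work}\label{sec:related}

\subsection{Networks with Nonexpansive Layers}
Anil, Lucas and Grosse \cite{anil} asked whether networks constrained in the spectral norm approximate all $1$-Lipschitz functions. Murari, Furuya and Sch\"onlieb \cite{murari1} obtained density results for residual networks with scalar output. Goujon \cite{goujon} and Murari, Furuya and Sch\"onlieb \cite{murari2} recently proved universality for networks made of nonexpansive layers. These are the closest results to ours. In them the weights depend on the target, and the number of different layers grows with the accuracy. Goujon moves the samples from $(x_j,0)$ to $(0,y_j)$ in many small steps built from half-space projections, and we follow the same plan. Continuous contractions of this kind go back to Alexander \cite{alexander}. What we add to this step is a way to perform the motion by repeating one list of half-spaces. The small reusable portion of the state in our construction resembles the catalysts of quantum query algorithms \cite{belovs}.

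\subsection{Weight-Tied and Prompted Networks}
Zhang, Lu and Zhao \cite{zhang} showed that powers of a ReLU network of fixed size approximate Lipschitz functions. Fixed recurrent networks and looped Transformers can run programs \cite{siegelmann,giannou}, a fixed Transformer can be made universal by long prefixes \cite{petrov}, and special activations give universal networks of fixed size \cite{maiorov}. None of these constructions requires the block to be nonexpansive. We borrow the Cantor coding of a stack from Siegelmann and Sontag \cite{siegelmann}.

\subsection{Scaling Laws}
Exponents inversely proportional to the input dimension appear in the account of scaling laws by Sharma and Kaplan \cite{sharma}. Our lower bounds use standard methods: metric entropy \cite{kolmogorov}, as in the theory of Lipschitz widths \cite{petrova}, and the counting of sign patterns \cite{goldberg}. The new part of the scaling law is the matching upper bound.

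\section{Formulation and Modelling}\label{sec:form}

\subsection{Prerequisites}
Norms are Euclidean, and $t_+=\max(t,0)$. A map is \emph{nonexpansive} if it is $1$-Lipschitz. \emph{Piecewise linear} means continuous with finitely many affine pieces. The dimensions $d,m\ge1$ are fixed throughout. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d$, $m$ and the block, but never on the target or the accuracy. If $\mathrm{L}(T)$ is the Lipschitz constant of $T$, the Lip number is $\Lip(T)=\lim_n\mathrm{L}(T^n)^{1/n}$.

\begin{definition}[Critical block]
A map $T:\R^D\to\R^D$ is a \emph{critical block} if:
\begin{enumerate}
\item[(i)] $T$ is nonexpansive, $T(0)=0$ and $\Lip(T)=1$;
\item[(ii)] for each closed ball centered at $0$ there is a strictly increasing $\psi$ with $\psi(0)=0$ such that $|T\xi-\xi^*|\le|\xi-\xi^*|-\psi(|\xi-T\xi|)$ for all $\xi$ and $\xi^*\in\Fix(T)$ in that ball;
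\item[(iii)] $T^\infty\xi=\lim_L T^L\xi$ exists for every $\xi$.
\end{enumerate}
\end{definition}

By (i), each such ball is mapped into itself. Condition (ii) is the quasi-asymptotic regularity of \cite{shu}. Our blocks are nonexpansive for a reason that can be checked one layer at a time.

\begin{definition}[Fold network]
A \emph{fold} is a residual ReLU layer $\xi\mapsto\xi-2\ip{\nu}{\xi}_+\nu$ with $|\nu|=1$. A \emph{fold network} is a finite composition of folds and nonexpansive affine maps between Euclidean spaces.
\end{definition}

A fold replaces the coordinate $t$ along $\nu$ by $-|t|$. Fold networks are therefore nonexpansive and piecewise linear.

\subsection{Performance Function}
Write the state as $(x,y,z,p)\in\R^d\times\R^m\times\R^{D-d-m-k}\times\R^k$. A \emph{prompt} $p\in\R^k$ defines the embedding $f_0(x)=(x,0,0,p)$. For $L\in\mathbb{N}\cup\{\infty\}$, let $f_{p,L}(x)$ be the $y$-component of $T^Lf_0(x)$.

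Let $\cF$ be the set of nonexpansive maps from the closed unit ball of $\R^d$ to that of $\R^m$. Every nonexpansive map from the unit ball to $\R^m$ belongs to $\cF$ up to an additive constant, so no nonexpansive block can produce a richer class. Define
\[
\cE(B,L)=\sup_{f\in\cF}\ \inf_{|p|\le2^B}\ \sup_{|x|\le1}|f_{p,L}(x)-f(x)| .
\]
The block is \emph{universal} if $\cE(\infty,\infty)=0$.

For nonexpansive $T$, the map $p\mapsto f_{p,L}(x)$ is also nonexpansive. Rounding each coordinate of $p$ to a multiple of $2^{-B}$ thus changes the output by $O(2^{-B})$. So $B$ is, up to a constant factor, the number of bits in the prompt. It plays the role of the model size, since nothing else is adjustable.

\section{Research Tools}\label{sec:tools}

The state of our block consists of a bounded data register and a controller that initially holds the prompt. The controller emits pulses, and each pulse applies one of ten fixed operations to the data. Three things are needed: a way to switch an operation on without expansion, programs for all targets, and an economical controller.

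\subsection{Lossless Gates}

The following gate is built from controlled swaps, as in conservative logic \cite{fredkin}. When it is off, it loses neither data nor control signal.

\begin{lemma}[Gate]\label{lem:gate}
For every fold network $F:\R^n\to\R^n$ there is a fold network $\Gamma_F$ on $\R^n\times\R$ such that, whenever $|\sigma|\ge\sqrt{2n}\,(|z|+|F(0)|)$,
\[
\Gamma_F(z,\sigma)=\begin{cases}(z,-|\sigma|)&\text{if }\sigma\le0,\\ (F(z),-|\sigma|)&\text{if }\sigma\ge0.\end{cases}
\]
\end{lemma}

\subsection{Periodic Programs}

The next lemma imitates resonant charging, in which an inductor hands its energy to a capacitor through a diode. The diodes are half-space projections, one for each sample.

\begin{lemma}[Resonant loop]\label{lem:loop}
Let $X_j,Y_j\in\R^r$, $1\le j\le J$, be unit vectors with $\ip{X_i}{X_j}\le\ip{Y_i}{Y_j}-\delta$ for $i\ne j$, where $0<\delta\le1$. Let $0<\eta\le1/2$ and let $n\ge4/(\delta\eta^3)$ be an integer. There is a map $W$ on $\R^{3r}$, composed of one orthogonal map and $J$ projections onto half-spaces with $0$ on their boundaries, such that
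\[
|W^n(X_j,0,0)-(0,0,Y_j)|\le3\eta\qquad(1\le j\le J).
\]
\end{lemma}

Put $E=8(d+m)+8$ and $Q=[-5,5]^E$. Given maps $F_1,\dots,F_{10}$, a word in the letters $1,\dots,10$ is \emph{executed} by applying the corresponding maps from left to right. The length of a word $w$ is $|w|$.

\begin{proposition}[Programs]\label{prop:program}
There are fold networks $F_1,\dots,F_{10}$ on $\R^E$, with $|F_i(0)|\le1$, that have the following property. For each $f\in\cF$ and $0<\varepsilon<1/2$ there is a word
\[
w=U_0V^{n}U_1V^{n}\cdots V^{n}U_R,\qquad n=q^{13},
\]
where
\[
|V|\lesssim\varepsilon^{-d}\log\tfrac1\varepsilon,\qquad
R+\sum_i|U_i|\lesssim\varepsilon^{-1}\log^2\tfrac1\varepsilon,\qquad q\lesssim\varepsilon^{-1},
\]
whose execution from $(x,0)$, for any $|x|\le1$, stays in $Q$ and ends with coordinates $d+1,\dots,d+m$ within $\varepsilon$ of $f(x)$.
\end{proposition}

\subsection{Sequencers}

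\begin{definition}[Sequencer]
A \emph{sequencer} is a fold network $M=(M',M''):\R^k\to\R^k\times\R^{10}$ with $M(0)=0$ and $|M(c)|<|c|$ for $c\ne0$. Its run from $c_0$ has states $c_t=M'(c_{t-1})$ and outputs $s_t=M''(c_{t-1})$.

A vector $c$ \emph{plays} the word $i_1\cdots i_\ell$ \emph{in time} $H$ if the following holds for every $\lambda\ge1$. The run from $\lambda c$ has exactly $\ell$ nonzero outputs, all at times $t\le H$, and the $j$th of them is $\beta_je_{i_j}$ with $\beta_j\ge\lambda$. If also $|c|\le H$, then $c$ plays the word \emph{at cost} $H$.
\end{definition}

Reading digits seems to need expansion, but it only needs expansion relative to a reference scale. A contraction can shrink the reference scale faster than it shrinks the digits.

\begin{lemma}[Reader]\label{lem:reader}
There are a sequencer with $k=2$ and a constant $C$ such that every word of length $\ell$ is played in time $\ell$ by a vector of norm at most $2^{C\ell}$.
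\end{lemma}

The reader spends a fixed number of bits at every step, so it pays again for each repetition of $V$. To avoid this we keep a stored copy of $V$ and open a gate to it only occasionally. The clock that opens the gate must wait for long periods without losing amplitude, and an irrational rotation does this.

A \emph{clock step} on $(u,v,h)\in\R^3$ rotates $(u,v)$ by the angle $2\pi\sqrt2$ and then replaces $(u,h)$ by $(\min(u,h),\max(u,h))$. The \emph{signal} of the step is the value of $u-h$ between these two operations.

\begin{lemma}[Clock]\label{lem:clock}
Let $J,n\ge1$ be integers and $H=(2^Jn)^{14}$. There are an initial state $\tau$ with $|\tau|=\sqrt2$ and $h\ge1/2$, and times $1=t_1<\dots<t_J\le H$ with $t_{j+1}-t_j\ge n$, such that the signal is at least $1/H$ at these times and at most $-1/H$ at all other times up to $t_J$.
\end{lemma}

\begin{lemma}[Subroutines]\label{lem:sub}
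For every sequencer $M$ there are a sequencer $M^+$ and a constant $C$ with the following property. If $M$ plays each of the words $w_1,\dots,w_{11}$ at cost $n\in\mathbb N$, then $M^+$ plays each concatenation $w_{i_1}\cdots w_{i_\ell}$, $\ell\ge1$, at cost $(2^\ell n)^C$.
\end{lemma}

Thus one call of a subroutine costs $O(1)$ bits, whatever the length of the subroutine.

\section{Existence of a Universal Limit Architecture}\label{sec:univ}

\begin{theorem}\label{thm:universal}
There is a fold network $T$ on $\R^{8(d+m)+10}$, with prompt dimension $k=2$, such that:
\begin{enumerate}
\item[(i)] $T$ is a critical block and $\Fix(T)=Q\times\{0\}$;
\item[(ii)] for every $f\in\cF$ and $0<\varepsilon<1/2$ there is $p\in\R^2$ with
\[
\sup_{|x|\le1}|f_{p,\infty}(x)-f(x)|\le\varepsilon .
\]
\end{enumerate}
Moreover, $p$ can be chosen so that $\log|p|\lesssim\varepsilon^{-d-15}$ and $f_{p,L}=f_{p,\infty}$ on the unit ball for all $L\ge L_0$, where $L_0\lesssim\varepsilon^{-d-15}$.
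\end{theorem}

The proof is in Appendix~\ref{app:assembly}. The fixed-point set is only a cube. All of the complexity lies in which fixed point an orbit selects. The next proposition explains the form that a universal block must take. Recall that a map is \emph{averaged} if it equals $sI+(1-s)S$ with $S$ nonexpansive and $0<s<1$.

\begin{proposition}\label{prop:limits}
Let $T:\R^D\to\R^D$ be a Lipschitz map for which $T^\infty$ exists.
\begin{enumerate}
\item[(i)] If $\Lip(T)<1$, then $T^\infty$ is constant.
\item[(ii)] If $T$ is nonexpansive and real-analytic, then $T^\infty$ is the orthogonal projection onto an affine subspace.
\item[(iii)] If $T$ is piecewise linear and averaged, then $T$ is not universal.
\item[(iv)] If $T$ is nonexpansive and $T_s=sI+(1-s)T$, then $T_s^\infty\to T^\infty$ uniformly on bounded sets as $s\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{remark}
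Softmax attention, GELU and LayerNorm with a positive regularizer are real-analytic. By (ii), a globally nonexpansive tied block made of these parts has an affine limit.

The GPT-2-like blocks of \cite{shu} are treated there as averaged maps. By (iii), one averaged ReLU block cannot serve all accuracies. By (iv) and Theorem~\ref{thm:universal}, it suffices to tune the single number $s$ to the accuracy, independently of the target.
\end{remark}

\section{Scaling Laws of Limit Architectures}\label{sec:scaling}

\subsection{Lower Bounds in Prompt Size and Depth}

\begin{theorem}\label{thm:lower}
Let $T$ be any block, and let $B,L\ge1$.
\begin{enumerate}
\item[(i)] If $T$ is nonexpansive, then $\cE(B,L)\gtrsim B^{-1/d}$. This includes $L=\infty$ when $T^\infty$ exists. The constant depends only on $d$ and $k$.
\item[(ii)] If $T$ is piecewise linear, then $\cE(\infty,L)\gtrsim L^{-1/d}$.
\end{enumerate}
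\end{theorem}

\subsection{Scaling Law of Prompt Size}

\begin{theorem}\label{thm:upper}
There are an absolute constant $k$ and a critical block $T$ on $\R^{E+k}$, which is a fold network with $\Fix(T)=Q\times\{0\}$, such that for $d\ge2$ and all $B\ge2$,
\[
B^{-1/d}\ \lesssim\ \cE(B,\infty)\ \lesssim\ \Big(\frac{\log B}{B}\Big)^{1/d}.
\]
For $d=1$ the same holds with $\log^2B$ in place of $\log B$.
\end{theorem}

Any encoding of $\cF$ by $B$ bits has worst-case error of order at least $B^{-1/d}$, whatever the decoder. So a decoder that only iterates one fixed nonexpansive map loses at most a logarithmic factor.

\subsection{Scaling Law of Data Size}

The $N^{-1/2}$ law in \cite[Section 7.3]{shu} assumes that the limit architectures have metric entropy $O(\varepsilon^{-2})$. At criticality this assumption can fail with only two free parameters.

\begin{corollary}\label{cor:data}
Let $m=1$, let $T$ be the block of Theorem~\ref{thm:universal}, and let $\mathcal H=\{f_{p,\infty}:p\in\R^2\}$. The $\varepsilon$-entropy of $\mathcal H$ in the uniform norm on the unit ball is $\gtrsim\varepsilon^{-d}$ for small $\varepsilon$. Suppose that $f\in\mathcal H$ is observed with standard Gaussian noise at $N$ independent points, uniform in a fixed cube inside the unit ball. Then every estimator has worst-case expected squared $L^2$ error $\gtrsim N^{-2/(d+2)}$.
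\end{corollary}

For $d\ge3$ this is slower than $N^{-1/2}$.

\section{Conclusions}

A single finite block with $\Lip(T)=1$ can have a limit architecture that approximates every nonexpansive map, with the task selected by the input embedding alone. The optimal exponent in the number of prompt bits is $1/d$.

These are statements about what limit architectures can represent. The blocks are designed by hand, and we make no claim that training finds them or their prompts. The prompts have exponentially large norm, which Theorem~\ref{thm:lower}(i) shows to be unavoidable. The constant $k$ in Theorem~\ref{thm:upper} is very large, and the output of that block is only shown to settle by depth $2^{O(B)}$. We do not know whether the logarithm in Theorem~\ref{thm:upper} can be removed, or whether the optimal prompt size can be combined with polynomial depth.

\appendix

\section{Fold Networks and Gates}

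\subsection{Preliminaries}\label{app:prelim}
A fold network that acts on some coordinates and leaves the others alone is again a fold network. ReLU is a fold network, through
\[
t\mapsto(t,t)/\sqrt2\mapsto(t,|t|)/\sqrt2\mapsto(t+|t|)/2 .
\]
Conjugating by an affine isometry gives the projection onto any half-space. Composing such projections gives the projection onto a cube.

Every piecewise linear map $G$ between Euclidean spaces is computed by a finite ReLU network \cite{arora}. Since ReLU is positively homogeneous, its affine layers can be rescaled one after another until all are nonexpansive. Hence \emph{$\gamma G$ is a fold network for all sufficiently small $\gamma>0$.}

\subsection{Proof of Lemma~\ref{lem:gate}}
Consider first a vector $\xi$, a scalar control $t$ with coordinate vector $e$, and a unit vector $w$ in the space of $\xi$. Apply the two folds with the orthogonal normals $(e\pm w)/\sqrt2$. If $t\le-|\xi|$, neither acts. If $t\ge|\xi|$, both act as reflections, and their product is $-I$ on the span of $e$ and $w$. The result is then $(\xi-2\ip{w}{\xi}w,-t)$. In both cases the control becomes $-|t|$.

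The exchange of the two halves of $\R^n\times\R^n$ is a product of $n$ reflections. With $n$ control coordinates we therefore obtain a controlled exchange.

Now embed $(z,\sigma)$ isometrically as the pair $(z,0)$ together with $2n$ controls, each equal to $\sigma/\sqrt{2n}$. Perform a controlled exchange using the first $n$ controls, apply $F$ to the second half, and perform a controlled exchange using the other $n$ controls. Output the first half, and the sum of the controls divided by $\sqrt{2n}$. This last map is linear of norm one, so the composition is a fold network.

The pair always has norm at most $|z|+|F(0)|$, so the controls are large enough. For $\sigma\le0$ the pair ends as $(z,F(0))$. For $\sigma\ge0$ it passes through $(0,z)$ and $(0,F(z))$ and ends as $(F(z),0)$. \qed

\section{Programs}

\subsection{Proof of Lemma~\ref{lem:loop}}
Put
\[
\xi_j(t)=(\cos t\,X_j,\ \sin t\sin\eta\,X_j,\ \sin t\cos\eta\,Y_j),\qquad
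\nu_j=(0,\ \cos\eta\,X_j,\ -\sin\eta\,Y_j).
\]
The vectors $\xi_j$, $\xi_j'$, $\xi_j''$ and $\nu_j$ have norm one. For $\eta\le t\le\pi/2$,
\begin{equation}\label{eq:margin}
\ip{\nu_j}{\xi_j(t)}=0,\qquad
\ip{\nu_i}{\xi_j(t)}\le-\delta\sin t\sin\eta\cos\eta\le-\delta\eta^2/2\quad(i\ne j).
\end{equation}
Let $\Omega(\zeta_1,\zeta_2,\zeta_3)=(-\zeta_2,\zeta_1,0)$, a skew-symmetric map of norm one. Comparing components gives
\begin{equation}\label{eq:resonance}
\Omega\,\xi_j(t)=\sin\eta\ \xi_j'(t)+\cos t\cos\eta\ \nu_j .
\end{equation}
Set $\Delta=(\pi/2-\eta)/n$ and $\varphi=\Delta/\sin\eta$, so that $\varphi\le2/(n\eta)\le\delta\eta^2/2$. Let $\Pi$ be the product of the projections onto the half-spaces $\{\ip{\nu_i}{\cdot}\le0\}$, and let $W=\Pi\circ e^{\varphi\Omega}$.

Let $\eta\le t\le\pi/2-\Delta$. By \eqref{eq:resonance} and Taylor's formula, $e^{\varphi\Omega}\xi_j(t)$ is within $(\varphi^2+\Delta^2)/2\le\varphi^2$ of
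\[
\zeta=\xi_j(t+\Delta)+\mu\nu_j,\qquad \mu=\varphi\cos t\cos\eta\in[0,\varphi].
\]
By \eqref{eq:margin}, both $\zeta$ and $\xi_j(t+\Delta)$ lie in every half-space with $i\ne j$, and the $j$th projection sends the first point to the second. Hence $\Pi\zeta=\xi_j(t+\Delta)$, and
\[
|W\xi_j(t)-\xi_j(t+\Delta)|\le\varphi^2 .
\]
Since $W$ is nonexpansive, these errors add: $|W^n\xi_j(\eta)-\xi_j(\pi/2)|\le n\varphi^2\le4/(n\eta^2)\le\eta$. Finally, $\xi_j(\eta)$ is within $\eta$ of $(X_j,0,0)$, and $\xi_j(\pi/2)$ is within $\eta$ of $(0,0,Y_j)$. \qed

\subsection{Proof of Proposition~\ref{prop:program}}
We use the following result of Lubotzky, Phillips and Sarnak \cite{lps}, in the form given by Harrow, Recht and Chuang \cite{hrc}. \emph{For $0<\eta<1/2$, every element of $SO(3)$ is within $\eta$, in operator norm, of a product of $O(\log(1/\eta))$ rotations by $\pm\arccos(-3/5)$ about the coordinate axes.}

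It suffices to treat small $\varepsilon$ and to obtain error $O(\varepsilon)$.

\medskip\noindent\textbf{Step 1: The ten letters.}
Let $r=d+m+1$ and $n_0=d+m+3r$, so that $E=2n_0+2$. Identify $z\in\R^{n_0}$ with $(z,1,0,\dots,0)\in\R^E$. The letters are:
\begin{itemize}
\item the six rotations above, acting on the first three coordinates;
\item the transposition of the first two coordinates, and the cyclic shift of all coordinates;
\item ReLU in the first coordinate;
\item the \emph{reset}, which overwrites the last $n_0+2$ coordinates by $(1,0,\dots,0)$.
\end{itemize}
An orthogonal map of $\R^E$ is a product of boundedly many rotations in coordinate planes and at most one transposition. It is therefore within $\eta$ of a word of length $O(\log(1/\eta))$ in the first eight letters.

An \emph{instruction} is a map of $\R^{n_0}$ of one of two kinds. The first is $z\mapsto A(z,1)$, with $A$ linear of norm at most one. After padding $A$ with a zero row, this is the orthogonal map
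\[
\begin{pmatrix}A&(I-AA^\top)^{1/2}\\(I-A^\top A)^{1/2}&-A^\top\end{pmatrix}
\]
followed by the reset. The second kind is the projection onto a half-space with $0$ on its boundary, which is the ReLU letter conjugated by an orthogonal map.

Consequently each instruction is reproduced at every $\xi=(z,1,0,\dots,0)$, up to an error $2\eta|\xi|$, by a word of length $O(\log(1/\eta))$. Only the last letter of this word can increase the norm.

\medskip\noindent\textbf{Step 2: The table.}
Let $x_1,\dots,x_J$ be a maximal $\varepsilon$-separated subset of the unit ball, so that $J\le(3/\varepsilon)^d$. Put $y_j=(1-\varepsilon)f(x_j)$, $\theta=\varepsilon/32$, and
\[
X_j=(x_j,y_j,1),\qquad Y_j=\big(\sqrt{1-\theta}\,x_j,\ \sqrt{1+\theta}\,y_j,\ \omega_j\big),\qquad
\omega_j=\sqrt{1+\theta(|x_j|^2-|y_j|^2)} .
\]
Then $|X_j|=|Y_j|\in[1,\sqrt3]$. Also $|\omega_i-\omega_j|\le4\theta|x_i-x_j|$ and $|y_i-y_j|^2\le(1-\varepsilon)|x_i-x_j|^2$. For $i\ne j$ it follows that
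\begin{align*}
2\ip{Y_i}{Y_j}-2\ip{X_i}{X_j}&=|X_i-X_j|^2-|Y_i-Y_j|^2\\
&\ge(\theta\varepsilon-16\theta^2)|x_i-x_j|^2\ \ge\ \varepsilon^4/64 .
\end{align*}
Apply Lemma~\ref{lem:loop} to the normalized vectors, with $\delta=\varepsilon^4/384$, $\eta=\varepsilon^3$ and $n=q^{13}$, where $q=\lceil2/\varepsilon\rceil$. The map $W$ is positively homogeneous, so
\begin{equation}\label{eq:core}
|W^n(\kappa X_j,0,0)-(0,0,\kappa Y_j)|\le6\varepsilon^3\qquad(0\le\kappa\le1).
\end{equation}

\medskip\noindent\textbf{Step 3: Rounds.}
Write $\R^{n_0}=\R^d\times\R^m\times\R^{3r}$. Let $a,b>0$ with $a^2+b^2=1$, and put
\[
\kappa=\min(a,b),\qquad a'=\sqrt{a^2-\theta\kappa^2},\qquad b'=\sqrt{b^2+\theta\kappa^2}.
\]
A \emph{round} has three parts. First comes the instruction
\[
(x,y,\ast)\mapsto\Big(\sqrt{1-\kappa^2/a^2}\,x,\ \sqrt{1-\kappa^2/b^2}\,y,\ \big((\kappa x/a,\kappa y/b,\kappa),0,0\big)\Big).
\]
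Next, $W^n$ is applied to the last block. Finally comes the instruction
\[
\big(x,y,(\ast,\ast,(\tilde x,\tilde y,\ast))\big)\mapsto
\Big(\frac{\sqrt{a^2-\kappa^2}\,x+\kappa\sqrt{1-\theta}\,\tilde x}{a'},\
\frac{\sqrt{b^2-\kappa^2}\,y+\kappa\sqrt{1+\theta}\,\tilde y}{b'},\ 0\Big).
\]
Both are instructions of the first kind, because $\kappa\le1$ and each pair of splitting or merging coefficients has squares summing to one. By \eqref{eq:core}, for every $j$ the round sends $(ax_j,by_j,0)$ to within $6\varepsilon^3$ of $(a'x_j,b'y_j,0)$.

Start with $b=\varepsilon$ and perform rounds with the updated values of $a$ and $b$. While $b\le a$, a round multiplies $b^2$ by $1+\theta$. Afterwards it multiplies $a^2$ by $1-\theta$. So $a\le\varepsilon$ after $R=O(\varepsilon^{-1}\log(1/\varepsilon))$ rounds.

Given $|x|\le1$, choose $x_j$ within $\varepsilon$ of $x$. The point $(x,0,0)$ is within $3\varepsilon$ of the initial point $(ax_j,by_j,0)$. Instructions are nonexpansive, so after every round the orbit of $(x,0,0)$ is within $3\varepsilon+6R\varepsilon^3=O(\varepsilon)$ of the current point $(ax_j,by_j,0)$. At the end $|by_j-f(x)|\le3\varepsilon$.

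The first instruction of a round increases the squared norm by at most one. The others do not increase it. Hence the orbit, viewed in $\R^E$, has norm at most $4$ throughout.

\medskip\noindent\textbf{Step 4: The word.}
The rounds execute $R(2+n(J+1))=O(\varepsilon^{-d-15})$ instructions. Replace each by a word as in Step 1 with $\eta=\varepsilon^{d+16}$, using the same word $V$ for every copy of $W$. Put one reset at the beginning.

Words are nonexpansive, so the replacement errors add up to $O(\varepsilon)$. The state thus has norm at most $5$ between instructions, and by Step 1 also during them. The word has the required form, with $|V|=O(J\log(1/\varepsilon))$ and $|U_i|=O(\log(1/\varepsilon))$. \qed

\section{Sequencers}

\subsection{Proof of Lemma~\ref{lem:reader}}\label{app:reader}
For words in the letters $1,\dots,11$, define $\code(\text{empty word})=0$ and $\code(iw)=(2i+\code(w))/23$. Then $\code(iw)$ lies in $I_i=[2i/23,(2i+1)/23]$. These intervals are disjoint subsets of $(0,1]$.

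Choose compactly supported piecewise linear functions $\chi_1,\dots,\chi_{11}\ge0$ and $S$ on $\R$, all vanishing at $0$, such that
\[
\chi_i=1\text{ on }I_i,\qquad\chi_i=0\text{ on }I_j\ \ (j\ne i),\qquad S(t)=23t-2i\text{ on }I_i .
\]
Let $\chi=\sum_i\chi_i$. For any of these functions $g$, put $\hat g(\rho,\zeta)=\rho\,g(\zeta/\rho)$ if $\rho>0$, and $\hat g=0$ otherwise. Since $g$ has compact support, $\hat g$ is piecewise linear on $\R^2$. Define
\[
M'=\gamma(\hat\chi,\hat S),\qquad M''=\gamma(\hat\chi_1,\dots,\hat\chi_{10}).
\]
For small $\gamma$ this is a fold network with Lipschitz constant less than one (Appendix~\ref{app:prelim}), and hence a sequencer. It sends $\rho(1,\code(iw))$ to $\gamma\rho(1,\code(w))$ with output $\gamma\rho e_i$. It sends $(\rho,0)$ to $0$ with output $0$. So $\gamma^{-|w|}(1,\code(w))$ plays $w$ in time $|w|$. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}
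Let $\alpha=2\pi\sqrt2$, and let $\|\cdot\|$ denote the distance to $2\pi\mathbb Z$. If $l$ is the integer nearest to $q\sqrt2$, then $|q\sqrt2-l|\ge1/(q\sqrt2+l)\ge1/(4q)$. Hence
\begin{equation}\label{eq:dio}
\|q\alpha\|\ge1/q\qquad(q\ge1).
\end{equation}
A \emph{firing state} is a point with $u^2+v^2+h^2=2$ and $u>h>0$. Its \emph{width} $g>0$ is defined by $g^2=u^2+v^2-h^2$. With $\varrho^2=u^2+v^2$ we have $\varrho^2=1+g^2/2$, $h^2=1-g^2/2$ and $|v|<g$. We build the orbit backwards.

Take a firing state of width $g\le1/3600$. The argument of $(u,v)$ has absolute value at most $2g$. By Dirichlet's theorem there is $1\le q_0\le1/(6g)$ with $\|q_0\alpha\|\le12\pi g\le38g$. By \eqref{eq:dio}, $q_0\ge1/(38g)$, and $\|q\alpha\|\ge6g$ for $1\le q\le q_0$.

Let $(u_q,v_q)$ be $(u,v)$ rotated by $-q\alpha$. For $1\le q\le q_0$ its argument is at distance at least $4g$ from $2\pi\mathbb Z$, so $u_q\le\varrho\cos4g$. Since
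\[
h^2-\varrho^2\cos^24g=\varrho^2\sin^24g-g^2\ge8g^2
\]
and $h+\varrho\le3$, we obtain
\begin{equation}\label{eq:quiet}
u_q\le h-g^2\qquad(1\le q\le q_0).
\end{equation}
For $q=q_0$ the argument is within $40g$ of $2\pi\mathbb Z$, so $u_{q_0}>0$. Thus $(h,v_{q_0},u_{q_0})$ is a firing state, whose first coordinate exceeds its third by at least $g^2$. Its width $g'$ satisfies
\[
g'^2=g^2+2(h^2-u_{q_0}^2)=2v_{q_0}^2-g^2,
\]
and therefore $g\le g'\le60g$. Sorting this new state and rotating $q_0$ times gives the original firing state. By \eqref{eq:quiet}, the signals in between are at most $-g^2$, so the intermediate sortings do nothing.

Start from the firing state with $v=0$ and width $g_*=60^{-J}/n$, and go back $J-1$ times. Each width from which we go back lies in $[g_*,1/(3600n)]$. Each gap $q_0$ therefore lies between $n$ and $1/(6g_*)$. Let $\tau$ be the earliest firing state, rotated by $-\alpha$. Its width is at most $1/60$, so $h\ge1/2$.

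The last firing state has $u-h\ge g_*^2/3$. So all signals up to $t_J$ have absolute value at least $g_*^2/3$, and $t_J\le J/g_*$. Both $3/g_*^2$ and $J/g_*$ are at most $(2^Jn)^{14}$. \qed

\subsection{Proof of Lemma~\ref{lem:sub}}
\textbf{Step 1: The call map.}
Let $M$ have state space $\R^k$, and write
\[
z=(\rho,\zeta,c_1,\dots,c_{11},c)\in\R^{2+12k}.
\]
Here $(\rho,\zeta)$ lists the calls, the $c_i$ store the subroutines, and $c$ is the running state of $M$. For $t\ge0$ let $\clip(\cdot,t)$ truncate each coordinate to $[-t,t]$. With the functions of Appendix~\ref{app:reader}, evaluated at $(\rho,\zeta)$, put
\[
F(z)=\gamma\Big(\hat\chi,\ \hat S,\ \clip(c_1,\hat\chi),\dots,\clip(c_{11},\hat\chi),\ \sum_i\clip(c_i,\hat\chi_i)\Big).
\]
Fix $\gamma\in(0,1)$ so that $F$ is a fold network. Then $F(z)=0$ whenever $\zeta=0$. If $\rho>0$, $\rho\ge\max_j|c_j|$ and $\zeta=\rho\,\code(iw)$, then
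\begin{equation}\label{eq:call}
F(z)=\gamma\big(\rho,\ \rho\,\code(w),\ c_1,\dots,c_{11},\ c_i\big).
\end{equation}

\medskip\noindent\textbf{Step 2: The sequencer $M^+$.}
Its state is $(u,v,h,z)$. One step performs the following operations in order.
\begin{enumerate}
\item[(a)] Replace $h$ by $(h-1)_+$.
\item[(b)] For each coordinate $\xi$ other than $h$, project onto $\{\xi\le4h\}$ and then onto $\{-\xi\le4h\}$.
\item[(c)] Replace $c$ by $M'(c)$, and output $M''(c)$.
\item[(d)] Rotate $(u,v)$ by $2\pi\sqrt2$. Then apply $\Gamma_F$ to $z$ and $\sigma=(u-h)/\sqrt2$, keeping $(u+h)/\sqrt2$ and $v$ fixed.
\end{enumerate}
Each operation is a fold network that sends $0$ to $0$. If $h\ne0$, then (a) strictly decreases the norm. If $h=0$ and the state is nonzero, then one of the projections in (b) does. So $M^+$ is a sequencer.

Put $C_1=\sqrt{2(2+12k)}$. When $|\sigma|\ge C_1|z|$, operation (d) acts on $(u,v,h)$ as a clock step. It applies $F$ to $z$ if the signal is positive, and leaves $z$ alone if the signal is negative.

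\medskip\noindent\textbf{Step 3: The initial state.}
Let $c_i$ play $w_i$ at cost $n$. Take $\tau$, $H$ and $t_1,\dots,t_{\ell+1}$ from Lemma~\ref{lem:clock} with $J=\ell+1$. Put
\[
z_0=\gamma^{-\ell}\big(n,\ n\,\code(i_1\cdots i_\ell),\ c_1,\dots,c_{11},\ 0\big),\qquad
\Lambda=20H(H+C_1|z_0|).
\]
Run $M^+$ from $\lambda(\Lambda\tau,z_0)$, where $\lambda\ge1$. We claim that in each step $t\le t_{\ell+1}$, operation (b) does nothing, $|\sigma|\ge C_1|z|$, and $\sigma>0$ exactly when $t$ is one of the $t_j$.

Assume this for all earlier steps. Then $z$ has been changed only by $M'$ and $F$, so $|z|\le\lambda|z_0|$. The triple $(u,v,h)$ has undergone only clock steps and operation (a), which moves it by at most $1$ because $h\ge0$. Clock steps are nonexpansive and positively homogeneous. After (a) in step $t$, the triple is therefore within $t\le H$ of $\lambda\Lambda$ times the corresponding point of the clock orbit of $\tau$.

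That orbit has norm $\sqrt2$ and $h\ge1/2$. Hence
\[
4h\ge2\lambda\Lambda-4H\ge\max\big(\sqrt2\,\lambda\Lambda+H,\ \lambda|z_0|\big),
\]
and (b) does nothing. In (d), $\sigma$ differs by at most $H$ from $\lambda\Lambda/\sqrt2$ times the signal of Lemma~\ref{lem:clock}. So it has the sign of that signal, and
\[
|\sigma|\ge\frac{\lambda\Lambda}{\sqrt2\,H}-H\ge C_1\lambda|z_0|\ge C_1|z| .
\]
This proves the claim.

\medskip\noindent\textbf{Step 4: The outputs.}
The output at time $t_1=1$ is zero. By \eqref{eq:call}, step $t_j$ with $j\le\ell$ sets $c=\lambda\gamma^{j-\ell}c_{i_j}$, and the factor $\lambda\gamma^{j-\ell}$ is at least $\lambda$. Then $M$ runs undisturbed for $t_{j+1}-t_j\ge n$ steps. It emits exactly $w_{i_j}$, with amplitudes at least $\lambda$.

At step $t_{\ell+1}$ we have $\zeta=0$, so $z$ becomes $0$. It remains $0$ forever. Indeed, $h\ge0$ after (a), the projections in (b) can only increase $h$, and Lemma~\ref{lem:gate} gives $\Gamma_F(0,\sigma)=(0,-|\sigma|)$ for every $\sigma$. So there are no further nonzero outputs.

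Thus $(\Lambda\tau,z_0)$ plays the concatenation in time $H$. Its norm and $H$ are at most $(2^\ell n)^C$, with $C$ depending only on $M$. \qed

\section{Universality and Scaling Laws}

\subsection{Proofs of Theorems~\ref{thm:universal} and~\ref{thm:upper}}\label{app:assembly}
\textbf{Step 1: The block attached to a sequencer.}
Let $b=\sqrt{2E}\,(5\sqrt E+1)$. Define $G:\R^E\times\R^{10}\to\R^E$ as follows. Given $(z,s)$, for $i=1,\dots,10$ in turn, replace $z$ by the first component of $\Gamma_{F_i}(z,s_i-b)$ and discard the second. This is a fold network. By Lemma~\ref{lem:gate},
\begin{equation}\label{eq:G}
G(z,0)=z\quad(z\in Q),\qquad
G(z,\beta e_i)=F_i(z)\quad(z\in Q,\ F_i(z)\in Q,\ \beta\ge2b).
\end{equation}
Let $P_Q$ be the projection onto $Q$. For a sequencer $M$ define the fold network
\[
T(z,c)=\big(G(P_Qz,M''(c)),\ M'(c)\big),\qquad(z,c)\in\R^E\times\R^k .
\]

\medskip\noindent\textbf{Step 2: $T$ is a critical block.}
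Every $\xi^*=(z^*,0)$ with $z^*\in Q$ is fixed. For $\xi=(z,c)\notin Q\times\{0\}$,
\begin{equation}\label{eq:strict}
|T\xi-\xi^*|^2\le|P_Qz-z^*|^2+|M(c)|^2<|\xi-\xi^*|^2 .
\end{equation}
So $\Fix(T)=Q\times\{0\}$. Each $T^n$ is nonexpansive and fixes this cube, which gives $\Lip(T)=1$.

Fix a closed ball centered at $0$. For $t>0$, let $\psi_0(t)$ be the infimum of $|\xi-\xi^*|-|T\xi-\xi^*|$ over $\xi^*\in\Fix(T)$ and over $\xi$ in the ball with $|\xi-T\xi|\ge t$. The function $\psi_0$ is nondecreasing, and it is positive by \eqref{eq:strict} and compactness. Then $\psi(t)=\frac{t}{1+t}\min(\psi_0(t),1)$, with $\psi(0)=0$, satisfies condition (ii) of the definition.

Along an orbit the norm is nonincreasing, so a cluster point $\xi$ exists and satisfies $|T\xi|=|\xi|$. By \eqref{eq:strict} with $\xi^*=0$, it is a fixed point. The distance from the orbit to $\xi$ is then nonincreasing, so the whole orbit converges to $\xi$.

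\medskip\noindent\textbf{Step 3: Running a program.}
Let $w$ be the word of Proposition~\ref{prop:program} for $f$ and $\varepsilon$. Suppose that $c$ plays $w$ in time $H$, and take $p=2bc$. By \eqref{eq:G}, the first component of the orbit of $((x,0),p)$ executes $w$, one letter for each nonzero output of $M$, and otherwise stays where it is. Hence for $|x|\le1$ and $L\ge H$,
\[
f_{p,L}(x)=f_{p,\infty}(x),\qquad|f_{p,\infty}(x)-f(x)|\le\varepsilon .
\]

\medskip\noindent\textbf{Step 4: Theorem~\ref{thm:universal}.}
Take for $M$ the reader of Lemma~\ref{lem:reader}. The state dimension is $E+2$. The bounds on $p$ and $L_0$ follow from $|w|\lesssim\varepsilon^{-d-14}\log^3(1/\varepsilon)\lesssim\varepsilon^{-d-15}$.

\medskip\noindent\textbf{Step 5: Theorem~\ref{thm:upper}.}
Let $M_0$ be the reader, let $M_{j+1}=M_j^+$, and take $M=M_{14}$. Its state dimension is an absolute constant. Put
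\[
\ell=\varepsilon^{-d}\log\tfrac1\varepsilon+\varepsilon^{-1}\log^2\tfrac1\varepsilon .
\]
We claim that for $0\le j\le13$, the sequencer $M_j$ plays the ten one-letter words and the word $V^{q^j}$ at cost $2^{O(\ell)}$. For $j=0$ this is Lemma~\ref{lem:reader}. The inductive step is Lemma~\ref{lem:sub}, since $q\lesssim\ell$.

The word $w$ is a concatenation of $R+\sum_i|U_i|\lesssim\ell$ of the eleven words played by $M_{13}$. One more use of Lemma~\ref{lem:sub} shows that $M_{14}$ plays $w$ at cost $2^{O(\ell)}$. By Step 3, $\cE(C\ell,\infty)\le\varepsilon$ for some constant $C$.

For $d\ge2$ we have $\ell\lesssim\varepsilon^{-d}\log(1/\varepsilon)$, and for $d=1$ we have $\ell\lesssim\varepsilon^{-1}\log^2(1/\varepsilon)$. Solving for $\varepsilon$ gives the upper bounds for large $B$. For bounded $B$ they hold because $Q$ is bounded. The lower bound is Theorem~\ref{thm:lower}(i). \qed

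\subsection{Proof of Proposition~\ref{prop:limits}}
(i) Here $\mathrm L(T^n)\to0$, so the limit is constant.

(ii) The set $\Fix(T)$ is nonempty and convex, so it has interior points in its affine hull $A$. By analyticity $\Fix(T)=A$. The function $a\mapsto|\xi-a|^2-|T\xi-a|^2$ is affine and nonnegative on $A$, hence constant on $A$. So $T\xi-\xi$ is orthogonal to $A$. All points of an orbit thus have the same projection onto $A$, and the limit, which lies in $A$, equals that projection.

(iii) The linear parts of $T$ on its full-dimensional pieces are finitely many averaged matrices. Each of them either fixes $e_1$ or strictly shortens it. So there is $\delta\in(0,1]$ such that every product of them either fixes $e_1$ or sends it to a vector of norm at most $1-\delta$.

Along any line in the direction $e_1$, the derivative of $T^L$ is, outside a finite set, such a product applied to $e_1$. The $y$-component of $e_1$ is zero. Hence every $f_{p,L}$, and so every $f_{p,\infty}$, is $(1-\delta)$-Lipschitz in $x_1$. The map $x\mapsto(x_1,0,\dots,0)$ cannot be approximated with error less than $\delta$.

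(iv) The averaged map $T_s$ has the same fixed points as $T$, and its iterates converge by the Krasnosel'skii--Mann theorem. On a compact set, $\operatorname{dist}(T^n\xi,\Fix(T))$ decreases to zero uniformly, by Dini's theorem. Choose $n$ so that this distance is at most $\varepsilon$. For small $s$ we have $|T_s^n\xi-T^n\xi|\le\varepsilon$ on the set. If $\xi^*$ is the fixed point nearest to $T^n\xi$, then $|T^\infty\xi-\xi^*|\le\varepsilon$ and $|T_s^\infty\xi-\xi^*|\le2\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For $0<\delta\le1/2$, let $x_1,\dots,x_J$ be a maximal $2\delta$-separated subset of the unit ball, so that $J\ge(2\delta)^{-d}$. For $s\in\{\pm1\}^J$, the map
\[
g_s(x)=\sum_js_j(\delta-|x-x_j|)_+\,e_1
\]
belongs to $\cF$. If $\cE(B,L)<\delta/2$, then each $g_s$ is approximated within $\delta/2$ using some prompt $p_s$ with $|p_s|\le2^B$.

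(i) The maps $p\mapsto f_{p,L}(x_j)$ are nonexpansive, so the $p_s$ are $\delta$-separated. Comparing volumes gives $2^J\le(1+2^{B+1}/\delta)^k$. This fails for $\delta=cB^{-1/d}$ when $c=c(d,k)$ is small.

(ii) Let $T$ have $A$ affine pieces. For each $j$, the first coordinate $\phi_j(p)$ of $f_{p,L}(x_j)$ is continuous, and at every $p$ it agrees with one of $A^L$ affine functions. The signs (positive, negative or zero) of all these $JA^L$ functions divide $\R^k$ into at most $(2JA^L+1)^k$ convex cells.

Near a point $p$, the function $\phi_j$ can only use those affine functions that equal $\phi_j(p)$ at $p$. Its sign is therefore locally constant on each cell, and hence constant there. The $p_s$ realize all $2^J$ sign patterns, so $2^J\le(2JA^L+1)^k$. This fails for $\delta=cL^{-1/d}$ when $c=c(d,k,A)$ is small. \qed

\subsection{Proof of Corollary~\ref{cor:data}}
By Theorem~\ref{thm:universal}, the uniform closure of $\mathcal H$ contains $\cF$. In particular it contains the $2^J$ functions $g_s$ of Appendix~\ref{app:lower}, which are $2\delta$-separated. This gives the entropy bound.

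Functions in $\mathcal H$ take values in $[-5,5]$, so we may truncate any estimator to this interval. For fixed $N$, the law of the sample depends continuously on $f$, from the uniform norm to total variation. The risk of a truncated estimator is therefore continuous in $f$, and its supremum over $\mathcal H$ is at least its supremum over $\cF$. The latter is $\gtrsim N^{-2/(d+2)}$ by the classical minimax lower bound for regression over bounded Lipschitz functions \cite{stone}. \qed

\end{document}
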